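# Tight Bounds for Classical and Learning-Augmented Online Covering with Nested $\ell_q$-norm Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Online fractional covering admits logarithmic guarantees for two well-studied norm objectives: sums of $\ell_q$-norms of subvectors, and the $\ell_q$-norm of non-negative linear forms. Grigorescu, Lin and Song brought both into the learning-augmented setting and asked which other objectives allow improved robustness.

In this paper, we show that a single logarithm does not survive the combination of these two objectives. For $\sum_e\|B_ex\|_q$ with non-negative matrices $B_e$ and a known bound $d$ on the row sparsity, the optimal competitive ratio is $\Theta(q\log^{2-1/q}d)$. For sums of Euclidean norms this is $\Theta(\log^{3/2}d)$. More generally, for $\ell_q$-norms nested according to any fixed sequence of finite exponents, the optimal ratio is $\Theta(\log^\gamma d)$ for an explicit $\gamma$. With advice, the optimal robustness at consistency $1+\varepsilon\le2$ is $\Theta(\varepsilon^{-1/r}\log^\gamma d)$, where $r$ is the smallest exponent. The lower bounds use $0/1$ constraints and allow randomization. The matching algorithm is explicit and deterministic, and its ratio does not depend on the magnitudes of the coefficients.

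## 1 Introduction

An online algorithm commits to its decisions before it has seen the whole input, and its competitive ratio measures the cost of doing so. A learning-augmented algorithm also receives advice. It should be *consistent*, costing little more than feasible advice, and *robust*, staying competitive whatever the advice is. Robustness can never be better than the best ratio without advice. To see how far a learning-augmented framework can be extended, one therefore needs lower bounds for the objectives just outside its scope.

**Online covering with norm objectives.** Grigorescu, Lin and Song [GLS24] treat two families of norms. For $\sum_e c_e\|x(S_e)\|_{q_e}$ they state robustness $O(\log(\kappa d/\lambda))$, building on [SN20]. For $\|Bx\|_q$ they state robustness $O(q\log(d/\lambda))$, building on [ABC+16]. Here $d$ is a sparsity parameter, $\kappa$ is the condition number of the constraints, and $\lambda$ is a confidence parameter. Their first open question asks for other forms of objective with improved robustness. The natural candidate is the common generalization of the two families,

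$$f(x)=\sum_e\|B_ex\|_q,\qquad B_e\ge0. \tag{1}$$

For example, each site $e$ may own several machines and pay the $\ell_q$-norm of their loads.

**Our contributions at a glance.** We prove that logarithmic robustness is impossible for (1) whenever $q>1$, and we find the correct power of the logarithm. We then determine this power for every fixed pattern of nested norms with finite exponents, together with the trade-off between consistency and robustness.

**Organization.** Section 1.1 gives the definitions, Section 1.2 the results, and Section 1.3 the related work. Section 2 proves the lower bounds, and Section 3 gives the matching algorithm. Section 4 adds advice, and Section 5 concludes.

### 1.1 Preliminaries

Inequalities and suprema of vectors are coordinatewise, and $x\vee y$ is the coordinatewise maximum. We write $\log$ for the logarithm to base 2.

**Online covering.** We consider the program

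$$\min f(x)\ \text{ over }x\in\mathbb R^n_{\ge0}\ \text{ subject to }Ax\ge\mathbf 1,$$

whose optimal value is $\mathsf{OPT}$. The objective $f$ and an integer $d$ are given in advance. In round $t$ a non-zero row $A_t=(a_{tj})_j\ge0$ arrives, with at most $d$ positive entries. The algorithm must satisfy it without decreasing any variable. An algorithm is $\alpha$-competitive if its solution always satisfies $f(x)\le\alpha\,\mathsf{OPT}$.

**Nested norms.** A *type* is a sequence $\mathbf q=(q_1,\dots,q_h)$ of reals in $[1,\infty)$, listed from the outermost norm to the innermost.

**Definition 1.1.** A nested norm of the empty type is a function $x\mapsto bx_j$ with $b>0$. A nested norm of type $(q_1,\dots,q_h)$ is a function $x\mapsto\|(f_1(x),\dots,f_k(x))\|_{q_1}$, where $k\ge1$ and each $f_i$ is a nested norm of type $(q_2,\dots,q_h)$.

Variables may occur many times. We assume that each occurs at least once, since a constraint containing a free variable can be satisfied at no cost. With a common exponent, the two families of [GLS24] have types $(1,q)$ and $(q,1)$. The objective (1) has type $(1,q,1)$.

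Nested norms are monotone, convex and positively homogeneous. Each type is closed under positive scaling, and a type beginning with 1 is closed under sums. Since $k=1$ is allowed, a nested norm whose type is a subsequence of $\mathbf q$ also has type $\mathbf q$.

**Definition 1.2.** If no entry of $\mathbf q$ equals 1, let $\gamma(\mathbf q)=0$. Otherwise, let $i_0<\dots<i_m$ be the positions of the entries equal to 1, and let

$$\gamma(\mathbf q)=1+\sum_{a=1}^m\Big(1-\frac1{Q_a}\Big),\qquad Q_a=\max_{i_{a-1}\le i\le i_a}q_i .$$

**Online covering with advice.** The algorithm is additionally given a vector $x'\ge0$ in advance. It is *$C$-consistent* if $f(x)\le Cf(x')$ whenever $Ax'\ge\mathbf 1$. It is *$R$-robust* if $f(x)\le R\,\mathsf{OPT}$ for every $x'$.

**Randomization.** Replacing the solution of a randomized algorithm by its expectation in every round gives a deterministic online algorithm. By convexity, its cost is at most the original expected cost. We therefore prove lower bounds only for deterministic algorithms. They extend to randomized algorithms against oblivious adversaries.

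### 1.2 Our Contributions

#### 1.2.1 Sums of $\ell_q$-norms of Linear Forms

**Theorem 1.3 (Informal).** *For all real $q\ge1$ and all $d\ge2$, the optimal competitive ratio for objectives of the form (1) is $\Theta(q\log^{2-1/q}d)$, with absolute constants.*

The formal versions are Theorems 2.2(i) and 3.1(i). The best earlier lower bound we know is $\Omega(q\log d)$, which holds for a single summand [ABFP13, ACP14]. The best earlier upper bound we know comes from the composition theorem of Kesselheim, Molinaro and Singla [KMS24]. It is of order $q$ times a squared logarithm, whose argument involves $d$, the supports of the summands and the ranges of the coefficients. Theorem 1.3 improves both bounds. It also shows that the squared logarithm is necessary once $q\ge\log\log d$.

#### 1.2.2 When is one logarithm enough?

**Theorem 1.4 (Informal).** *For every fixed type $\mathbf q$ and all $d\ge2$, the optimal competitive ratio for nested norms of type $\mathbf q$ is $\Theta(\log^{\gamma(\mathbf q)}d)$, with constants depending only on $\mathbf q$.*

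The formal versions are Theorems 2.2(ii) and 3.1(ii). Some examples follow.

| Type | Optimal ratio |
|---|---|
| $(2)$, $(3,2,3)$ | $\Theta(1)$ |
| $(1)$, $(1,2)$, $(2,1)$, $(2,1,3)$ | $\Theta(\log d)$ |
| $(1,2,1)$ | $\Theta(\log^{3/2}d)$ |
| $(1,2,3,1)$ | $\Theta(\log^{5/3}d)$ |
| $(1,2,1,2,1)$ | $\Theta(\log^2d)$ |

Thus a fixed type admits ratio $O(\log d)$ exactly when no exponent greater than 1 lies between two exponents equal to 1. Moreover, every real $\gamma\ge1$ occurs as the optimal exponent of some type.

#### 1.2.3 Consistency and Robustness

**Theorem 1.5 (Informal).** *Fix a non-empty type $\mathbf q$ with smallest entry $r$. For $d\ge3$ and $0<\varepsilon\le1$, the optimal robustness of a $(1+\varepsilon)$-consistent algorithm is $\Theta(\varepsilon^{-1/r}\log^{\gamma(\mathbf q)}d)$, with constants depending only on $\mathbf q$.*

The formal version is Theorem 4.1. For nested norms, it determines the robustness that any extension of the framework of [GLS24] could reach.

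### 1.3 Additional Prior Works

**Lower bounds.** The $\Omega(\log d)$ bound for linear objectives is classical [AAA+09, BN09]. The binary-tree construction of Lemma 2.5 is due to [ABFP13] and was adapted to $\ell_q$-norms in [ACP14]; we apply it to an arbitrary inner instance. The new step is Lemma 2.4, which gains a fractional power of the logarithm and can be iterated.

**Algorithms for norm objectives.** Integral algorithms for composed norms appear in [KMPS25]. Kesselheim, Molinaro, Patton and Singla [KMPS26] obtain existential bounds for fractional set cover from the running maximum of a posterior martingale, including $O(\log d)$ for Orlicz and Lovász extension norms. We also take a running maximum, but of an explicit deterministic path. That path comes from a dual-norm potential, as in the $p$-norm algorithms of online learning [GrLS01]. We handle repeated variables by the duplication and separation method of [SN20].

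Our analysis was guided by vector-valued maximal inequalities [FS71], which suggest the constant ratio when all exponents exceed 1. The growth of martingale constants under iterated mixed norms is studied in [Qiu12]. Our proofs do not invoke these results.

**Learning-augmented algorithms.** Primal-dual algorithms with advice were introduced in [BMS20]. Section 4 uses a threshold version of the switching strategy in [GLS+22], attributed there to Roie Levin. Its lower bound follows the rent-or-buy reasoning familiar from ski rental [WZ20].

## 2 Lower Bounds for Online Covering with Nested Norms

We build hard objectives from the inside out. An *adversary* sees the algorithm's replies so far, and either issues another constraint or stops. The replies are *legal* if they are non-negative and non-decreasing, and each satisfies all constraints issued so far.

**Definition 2.1.** A nested norm $f$ is *$(\alpha,d)$-hard* if some adversary, against all legal replies, issues finitely many $0/1$ rows with at most $d$ ones each, and stops with $\mathsf{OPT}\le1$ and $f(x)\ge\alpha$.

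No algorithm is better than $\alpha$-competitive for such an $f$. The *trivial instance*, with objective $x_1$ and constraint $x_1\ge1$, is $(1,1)$-hard and has every type.

**Theorem 2.2.** *Let $d\ge2$.*

*(i) For every $q\ge1$, some nested norm of type $(1,q,1)$ is $(\alpha,d)$-hard with $\alpha=\Omega(q\log^{2-1/q}d)$. The constant is absolute.*

*(ii) For every type $\mathbf q$, some nested norm of type $\mathbf q$ is $(\alpha,d)$-hard with $\alpha=\Omega_{\mathbf q}(\log^{\gamma(\mathbf q)}d)$.*

The basic operation is to play one adversary on several copies of the variables at once.

**Lemma 2.3.** *Let $f$ be $(\alpha,d)$-hard, and let $x^1,\dots,x^k$ be disjoint copies of its variables, with arbitrary current values. Using $0/1$ rows with at most $kd$ ones, an adversary can force $\sum_if(x^i)\ge\alpha$. For each $i$, these rows can be satisfied using copy $i$ alone, by a vector of $f$-value at most 1.*

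*Proof.* Run the adversary for $f$, and give it $\sum_ix^i$ as the reply in each round. When it issues $\langle a,x\rangle\ge1$, issue $\sum_i\langle a,x^i\rangle\ge1$. The replies it receives are legal, so at the end $\sum_if(x^i)\ge f(\sum_ix^i)\ge\alpha$. An optimal solution of the simulated instance can be placed in any one copy. ∎

In the next construction, the algorithm pays for $k$ hard instances in different summands, so its costs add. The optimum pays for all of them inside a single $\ell_q$-norm.

**Lemma 2.4.** *Let $f$ be $(\alpha,d)$-hard of type $\mathbf q$. For every real $Q\ge1$ and integer $k\ge1$, some nested norm of type $(1,Q,\mathbf q)$ is $(\tfrac12k^{1-1/Q}\alpha,\ 2^kd)$-hard.*

*Proof.* Take a copy $x^{e,i}$ of the variables for each group $e\in[2^k]$ and each stage $i\in[k]$. Let

$$F(x)=k^{-1/Q}\sum_{e=1}^{2^k}\big\|\big(f(x^{e,1}),\dots,f(x^{e,k})\big)\big\|_Q .$$

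Initially all groups are alive. In stage $i$, apply Lemma 2.3 to the copies $x^{e,i}$ of the living groups. Then discard the half of the living groups with the largest values $f(x^{e,i})$.

The discarded values in each stage sum to at least $\alpha/2$, and they never decrease. Each group is discarded at most once, and its $\ell_Q$-norm is at least each of its entries. Hence $F(x)\ge k^{-1/Q}\cdot k\alpha/2$ at the end.

One group survives all $k$ stages. By Lemma 2.3, its $i$-th copy alone can satisfy stage $i$ with $f$-value at most 1. Thus $\mathsf{OPT}\le k^{-1/Q}k^{1/Q}=1$. ∎

The last construction supplies the linear dependence on the exponent.

**Lemma 2.5.** *Let $f$ be $(\alpha,d)$-hard of a type $\mathbf q$ that begins with 1. For every real $Q\ge1$, some nested norm of type $(Q,\mathbf q)$ is $(Q\alpha/8,\ 2d)$-hard.*

*Proof.* Take a complete binary tree of height $k=\lfloor Q\rfloor\ge Q/2$, with a copy $x^v$ of the variables at each non-root node $v$. The load of a root-to-leaf path is the sum of $f(x^v)$ along it, and is a nested norm of type $\mathbf q$. Let $F$ be one half of the $\ell_Q$-norm of the $2^k$ loads.

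Starting at the root, apply Lemma 2.3 to the two children of the current node, and move to a child $v$ with $f(x^v)\ge\alpha/2$. When a leaf is reached, the path followed has load at least $k\alpha/2$. Hence $F(x)\ge k\alpha/4\ge Q\alpha/8$.

The offline solution uses, in each step, the child that was not entered. Every root-to-leaf path contains at most one such node. Thus $\mathsf{OPT}\le\frac12\cdot2^{k/Q}\le1$. ∎

*Proof of Theorem 2.2.* The linear objective $\sum_{j\le2^k}x_j$ is $(k/2,2^k)$-hard. To see this, repeat the following $k$ times: require the living variables to sum to at least 1, then discard the larger half. Each repetition discards mass at least $1/2$, and the surviving variable covers every row.

Starting from this instance, apply Lemma 2.5 and then Lemma 2.4 with each of the exponents $Q_m,\dots,Q_1$ in turn. The result has type $(1,Q_1,1,\dots,Q_m,1)$, sparsity at most $2^{(m+1)(k+1)}$, and hardness

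$$\alpha=\frac k2\prod_{a=1}^m\frac{Q_a\,k^{1-1/Q_a}}{16}. \tag{2}$$

If $\log d\ge2(m+1)$, choose $k=\lfloor\log d/(m+1)\rfloor-1$. Then the sparsity is at most $d$, and $k\ge\max\{1,\log d/(3(m+1))\}$.

For (i), take $m=1$ and $Q_1=q$ when $d\ge16$. For $2\le d<16$, Lemma 2.5 applied to the trivial instance gives hardness $q/8$, which suffices.

For (ii), the trivial instance suffices if $\mathbf q$ contains no 1, or if $d$ is bounded in terms of $\mathbf q$. Otherwise, take the numbers $Q_a$ of Definition 1.2 and delete those equal to 1, which contribute nothing to $\gamma$. The resulting alternating type is a subsequence of $\mathbf q$, and (2) is $\Omega_{\mathbf q}(\log^{\gamma(\mathbf q)}d)$. ∎

**Remark 2.6.** For a fixed type, the construction has $n=O(d\log^md)$ variables. The same powers of the logarithm are therefore necessary when the ratio is measured in terms of $n$.

## 3 Primal-Dual Framework for Online Covering with Nested Norms

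The algorithm maintains a non-decreasing dual vector, which determines a primal *proposal*. Coordinates of the proposal can go down as well as up, so the algorithm buys their running maximum. Most of the analysis bounds the cost of that maximum.

View $f$ as a tree with root $o$ and leaf set $\Lambda$. Leaf $i$ carries the term $b_ix_{j(i)}$, and internal node $v$ carries an exponent $q_v$. For $u\in\mathbb R^\Lambda_{\ge0}$, put $N_i(u)=u_i$ at a leaf and $N_v(u)=\|(N_c(u))_c\|_{q_v}$ at an internal node. Here and below, $c$ ranges over the children of $v$. Then $f(x)=N_o\big((b_ix_{j(i)})_{i\in\Lambda}\big)$.

Define

$$L=2+\ln d,\qquad s=\frac L{L-1},\qquad \frac1{p_v}+\frac1{sq_v}=1 .$$

These choices give

$$1<p_v\le L,\qquad s(p_v-1)=\frac{p_v}{q_v},\qquad d^{s-1}\le3,\qquad L^{s-1}\le3. \tag{3}$$

Moreover, $p_v=L$ if $q_v=1$, and $p_v\le q_v/(q_v-1)$ if $q_v>1$.

For a dual vector $\theta\in\mathbb R^\Lambda_{\ge0}$, put $\Theta_i=\theta_i$ at a leaf and $\Theta_v=\|(\Theta_c)_c\|_{p_v}$ at an internal node. We define a vector $\xi^v$ on the leaves below $v$. If $\Theta_v=0$, let $\xi^v=0$. Otherwise, let $\xi^v=1$ at a leaf, and at an internal node let

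$$\xi^v=\Big((\Theta_c/\Theta_v)^{p_v/q_v}\,\xi^c\Big)_c .$$

By induction, $N_v(\xi^v)=1$ whenever $\Theta_v>0$. The proposal and the potential are

$$w(\theta)=\Theta_o^{p_o/q_o}\,\xi^o,\qquad \Psi(\theta)=\Theta_o^{p_o}/p_o .$$

If $\theta_i>0$, the chain rule and (3) give

$$\frac{\partial\Psi}{\partial\theta_i}=\Theta_o^{p_o-1}\prod_{(v,c)}\Big(\frac{\Theta_c}{\Theta_v}\Big)^{p_v-1}=w_i(\theta)^{1/s}, \tag{4}$$

where the product is over the edges of the path from $o$ to $i$. The function $w_i$ is continuous also at points with $\theta_i=0$. Near such a point, the factor belonging to the highest vanishing node on the path tends to 0, and the other factors stay bounded.

Initially $\theta$, the running maximum $\bar w$, the solution $x$ and the time $\tau$ are all zero.

> **Algorithm 1: round $t$.** While $A_tx<1$:
>
> 1. For each $j$ with $a_{tj}>0$, choose a leaf $i_j$ minimizing $\bar w_i/b_i$ among the leaves with $j(i)=j$.
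> 2. Set $\sigma_{i_j}=(a_{tj}/b_{i_j})^{1/s}$ for these leaves, and $\sigma_i=0$ for all others.
> 3. While $\sum_i\sigma_iw_i(\theta)^{1/s}<1$, increase $\tau$ at rate 1 and $\theta$ at rate $\sigma$, maintaining $\bar w\gets\bar w\vee w(\theta)$.
> 4. Set $x_j\gets6\min_{i:j(i)=j}\bar w_i/b_i$ for every $j$.

**Theorem 3.1.** *For $d\ge2$, Algorithm 1 is*

*(i) $O(q\log^{2-1/q}d)$-competitive, with an absolute constant, for $f(x)=\sum_e\|B_ex\|_{q_e}$ with $B_e\ge0$ and $1\le q_e\le q$;*

*(ii) $O_{\mathbf q}(\log^{\gamma(\mathbf q)}d)$-competitive for every nested norm of type $\mathbf q$.*

The proof has three parts. We show that $x$ is feasible, compare the final proposal with $\mathsf{OPT}$, and compare the running maximum with the final proposal.

**Feasibility.**

**Lemma 3.2.** *The solution $x$ is non-decreasing. Each round ends after at most $d|\Lambda|$ iterations, each of finite duration.*

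*Proof.* Monotonicity follows from that of $\bar w$. During step 3, equation (4) gives $d\Psi/d\tau\le1$. On the other hand, after time $\Delta$ in this step we have $\Psi\ge(\Delta\max_i\sigma_i)^{p_o}/p_o$. Since $p_o>1$, the step must end.

When it ends, the at most $d$ numbers $(a_{tj}w_{i_j}/b_{i_j})^{1/s}$ sum to at least 1. By the power mean inequality, their $s$-th powers sum to at least $d^{1-s}\ge1/3$. Put $h_i=6a_{t,j(i)}\bar w_i/b_i$. The sum $\sum_jh_{i_j}$ equals $A_tx<1$ before the iteration, and is at least 2 after it. So some $h_i$ starts below 1 and grows by more than $1/d$. This happens at most $d$ times per leaf in a round. ∎

**The final proposal.** Let $T$ be the final time. From now on we regard $\Theta_v$ and $\xi^v$ as functions of $\tau\in[0,T]$. Each $\Theta_v$ is continuous and non-decreasing. We may assume that at least one row has arrived, so that $\Theta_o(T)>0$.

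**Lemma 3.3.** $\Theta_o(T)^{p_o/q_o}\le3p_o\,\mathsf{OPT}$.

*Proof.* Let $x^*$ be optimal, and put $u_i=b_ix^*_{j(i)}$. In every iteration,

$$\sum_i\sigma_iu_i^{1/s}=\sum_j(a_{tj}x_j^*)^{1/s}\ge(A_tx^*)^{1/s}\ge1 .$$

Integrating this inequality and $d\Psi/d\tau\le1$ gives

$$\frac{\Theta_o(T)^{p_o}}{p_o}\le T\le\sum_i\theta_i(T)\,u_i^{1/s}\le\Theta_o(T)\,N_o(u)^{1/s}.$$

The last step applies Hölder's inequality at each node, in the form $\sum_c\Theta_cN_c^{1/s}\le\Theta_vN_v^{1/s}$. Now divide by $\Theta_o(T)/p_o$ and take $s$-th powers. The claim follows from $N_o(u)=\mathsf{OPT}$ and (3), which gives $p_o^s\le3p_o$. ∎

**The running maximum.** We measure how much $\xi^v$ can move while $\Theta_v$ grows by a given factor. For an interval $I=[\tau_0,\tau_1]$ with $\Theta_v(\tau_0)>0$, call $\ln(\Theta_v(\tau_1)/\Theta_v(\tau_0))$ its *$v$-growth*. For $g\ge0$, define

$$\omega_v(g)=\sup\Big\{N_v\big(\sup_{\tau\in I}\xi^v(\tau)\big):\ I\text{ has $v$-growth at most }g\Big\},$$

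with the value 0 if there is no such interval. At a leaf, $\omega_v\le1$. The function $\omega_v$ is non-decreasing. Splitting an interval in two and using the triangle inequality gives

$$\omega_v(g+g')\le\omega_v(g)+\omega_v(g'). \tag{5}$$

**Lemma 3.4.** *Let $c$ be any node, let $p,q\ge1$, and let $I=[\tau_0,\tau_1]$ satisfy $\Theta_c(\tau_1)>0$. Put $\delta=1-(\Theta_c(\tau_0)/\Theta_c(\tau_1))^p$. Then*

$$N_c\Big(\sup_{\tau\in I}\Theta_c(\tau)^{p/q}\xi^c(\tau)\Big)\le2q\,\Theta_c(\tau_1)^{p/q}\ \omega_c\Big(\frac{\min\{1,2\delta\}}p\Big).$$

*Proof.* Times with $\Theta_c(\tau)=0$ contribute nothing. The other times are covered by the closed, possibly empty, intervals

$$I_k=\big\{\tau\in I:\ k\le p\ln(\Theta_c(\tau_1)/\Theta_c(\tau))\le k+1\big\},\qquad k=0,1,2,\dots$$

The $c$-growth of a non-empty $I_k$ is at most $1/p$. If $\delta\le1/2$, it is also at most the $c$-growth of $I$, which is $-\ln(1-\delta)/p\le2\delta/p$. On $I_k$ we have $\Theta_c(\tau)^{p/q}\le\exp(-k/q)\,\Theta_c(\tau_1)^{p/q}$. The claim follows from the triangle inequality and $\sum_{k\ge0}\exp(-k/q)\le1+q\le2q$. ∎

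The next lemma is the main estimate. When $\Theta_v$ grows little, its children grow little on average, although a single child may grow a great deal.

**Lemma 3.5.** *Let $K,M\ge0$ and $Q\ge1$. Suppose that every child $c$ of $v$ satisfies $\omega_c(g)\le K+Mg^{1/Q}$ for $0\le g\le1$. Write $p=p_v$, $q=q_v$ and $Q'=\max\{Q,q\}$. Then*

$$\omega_v(g)\le6q\big(K+2Mp^{-1/Q}(pg)^{1/Q'}\big)\qquad\text{for }0\le g\le1/p, \tag{6}$$

$$\omega_v(g)\le6q\big((1+pg)K+4Mp^{1-1/Q}g^{1/Q'}\big)\qquad\text{for }0\le g\le1. \tag{7}$$

*Proof.* Let $I=[\tau_0,\tau_1]$ have $v$-growth at most $g\le1/p$. Children with $\Theta_c(\tau_1)=0$ contribute nothing. For the other children, put

$$\pi_c=\Big(\frac{\Theta_c(\tau_1)}{\Theta_v(\tau_1)}\Big)^p,\qquad\delta_c=1-\Big(\frac{\Theta_c(\tau_0)}{\Theta_c(\tau_1)}\Big)^p\in[0,1].$$

Since $\Theta_v^p=\sum_c\Theta_c^p$, we have

$$\sum_c\pi_c=1,\qquad\sum_c\pi_c\delta_c=1-\Big(\frac{\Theta_v(\tau_0)}{\Theta_v(\tau_1)}\Big)^p\le pg .$$

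Because $pg\le1$, we have $\Theta_v(\tau)^{-p/q}\le3\,\Theta_v(\tau_1)^{-p/q}$ throughout $I$. By Lemma 3.4, the block of $\sup_I\xi^v$ belonging to child $c$ therefore has $N_c$-value at most

$$6q\,\pi_c^{1/q}\big(K+M(2\delta_c/p)^{1/Q}\big)\le6q\,\pi_c^{1/q}\big(K+2Mp^{-1/Q}\delta_c^{1/Q'}\big).$$

Take the $\ell_q$-norm over the children. Since $q\le Q'$, Jensen's inequality gives

$$\Big(\sum_c\pi_c\delta_c^{q/Q'}\Big)^{1/q}\le(pg)^{1/Q'} .$$

Together with the triangle inequality, this proves (6).

For $g\le1$, split $g$ into $\lfloor pg\rfloor$ parts of size $1/p$ and one remainder smaller than $1/p$. By (5) and (6),

$$\omega_v(g)\le6q\Big((1+pg)K+2Mp^{-1/Q}\big(pg+(pg)^{1/Q'}\big)\Big).$$

Both $pg$ and $(pg)^{1/Q'}$ are at most $pg^{1/Q'}$, which proves (7). ∎

**Combining over all layers.** Call a node $v$ *$(K,Q)$-stable* if $\omega_v(g)\le K(1+Lg^{1/Q})$ for $0\le g\le1$. Stability is preserved when $K$ or $Q$ is increased.

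**Corollary 3.6.** *Let $v$ be an internal node, with $p=p_v$ and $q=q_v$.*

*(a) If every child has $\omega_c(1)\le K$, then $\omega_v(g)\le6qK(1+pg)$ for $0\le g\le1$.*

*(b) If every child is $(K,Q)$-stable, then $v$ is $(30qp^{1-1/Q}K,\ \max\{Q,q\})$-stable.*

*(c) If every child is $(K,Q)$-stable and $q=1$, then $v$ is $(18L^{1-1/Q}K,\ 1)$-stable.*

*Proof.* Part (a) is (7) with $M=0$. Part (b) is (7) with $M=KL$, using $pg\le Lg^{1/Q'}$. In (c) we have $p=L$, so (6) gives

$$\omega_v(1/L)\le6\big(K+2KL^{1-1/Q}\big)\le18L^{1-1/Q}K .$$

By (5) and monotonicity, $\omega_v(g)\le(1+Lg)\,\omega_v(1/L)$. ∎

*Proof of Theorem 3.1.* Step 4 ensures $b_ix_{j(i)}\le6\bar w_i$ for every leaf, so $f(x)\le6N_o(\bar w)$. Apply Lemma 3.4 to the root, with $p=p_o$, $q=q_o$ and $I=[0,T]$. Together with Lemma 3.3, this gives

$$f(x)\le36\,q_o\,p_o\,\omega_o(1/p_o)\cdot\mathsf{OPT}. \tag{8}$$

For (i), the nodes representing rows of the matrices $B_e$ are $(6,1)$-stable by (a). The nodes representing summands are then $(180q,q)$-stable by (b). The root is $(3240\,qL^{1-1/q},1)$-stable by (c). Since $q_o=1$ and $p_o=L$, the ratio in (8) is $O(qL^{2-1/q})$.

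For (ii), let the constants depend on $\mathbf q$, and write $\gamma=\gamma(\mathbf q)$. At every node with $q_v>1$ we have $p_v=O(1)$. By (a), all nodes below the innermost $\ell_1$-layer have $\omega_v(1)=O(1)$. If there is no $\ell_1$-layer, the same holds at the root, and the ratio in (8) is $O(1)$.

Otherwise, the innermost $\ell_1$-layer is $(O(1),1)$-stable by (a). Move upward from there. By (b), a layer with exponent greater than 1 multiplies the first parameter by a constant, and the second parameter records the largest exponent met since the last $\ell_1$-layer. By (c), the next $\ell_1$-layer multiplies the first parameter by $O(L^{1-1/Q_a})$ and resets the second to 1. Hence the outermost $\ell_1$-layer is $(O(L^{\gamma-1}),1)$-stable.

If that layer is the root, then $p_o=L$ and $\omega_o(1/L)=O(L^{\gamma-1})$. If it is not, then $p_o=O(1)$, and further applications of (b) give $\omega_o(1)=O(L^\gamma)$. In both cases the ratio in (8) is $O(L^\gamma)$. ∎

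## 4 Optimal Switching for Online Covering with Advice

Let $r$ be the smallest exponent of a nested norm $f$. Switching between two solutions is cheap because

$$f(x\vee y)^r\le f(x)^r+f(y)^r. \tag{9}$$

This inequality holds at a leaf. It passes from the children to their parent because $N_v^r=\|(N_c^r)_c\|_{q_v/r}$ and $q_v/r\ge1$.

> **Algorithm 2.** Simulate Algorithm 1, and let $x^{\mathcal O}$ be its solution after the current round.
>
> 1. As long as $f(x^{\mathcal O})\le\varepsilon^{1/r}f(x')$, output $x^{\mathcal O}$. Let $\hat x$ be the last such output, or 0 if there is none.
> 2. In all later rounds, output $\hat x\vee x'$ if $x'$ satisfies every constraint so far. Otherwise output $x^{\mathcal O}\vee x'$.

**Theorem 4.1.** *Fix a non-empty type $\mathbf q$ with smallest entry $r$, and let $d\ge3$ and $0<\varepsilon\le1$. For nested norms of type $\mathbf q$, Algorithm 2 is $(1+\varepsilon)$-consistent and $O_{\mathbf q}(\varepsilon^{-1/r}\log^{\gamma(\mathbf q)}d)$-robust. Every $(1+\varepsilon)$-consistent algorithm for this type has robustness $\Omega_{\mathbf q}(\varepsilon^{-1/r}\log^{\gamma(\mathbf q)}d)$. For the type $(1,q,1)$, the optimal robustness is $\Theta(\varepsilon^{-1}q\log^{2-1/q}d)$, with absolute constants.*

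*Proof.* The outputs of Algorithm 2 are feasible and non-decreasing.

**Robustness.** Before the switch, the cost is $f(x^{\mathcal O})$. After it, $f(x')<\varepsilon^{-1/r}f(x^{\mathcal O})$, so the cost is at most $(1+\varepsilon^{-1/r})f(x^{\mathcal O})$. Theorem 3.1 now gives the upper bounds.

**Consistency.** If $x'$ is feasible, the final output is at most $\hat x\vee x'$. By (9), its cost is at most $(1+\varepsilon)^{1/r}f(x')\le(1+\varepsilon)f(x')$.

**Optimality.** Let $f$ be the $(\alpha,d-1)$-hard instance constructed in Theorem 2.2. Add a variable $x_0$, and let

$$F(x_0,x)=\big((\beta x_0)^r+f(x)^r\big)^{1/r},\qquad\beta=\frac\alpha{4\varepsilon^{1/r}} .$$

We first check that $F$ has type $\mathbf q$. If $r=1$, then $f$ was built with a type that begins with 1 and is a subsequence of $\mathbf q$, and this type is closed under sums. If $r>1$, then $f$ is the trivial instance and $F$ has type $(r)$.

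The advice is $(x_0,x)=(1,0)$, of cost $\beta$. Run the adversary for $f$, giving it $2x$ as the reply. When it issues $\langle a,x\rangle\ge1$, issue $x_0+\langle a,x\rangle\ge1$. The replies are legal as long as $x_0<1/2$.

Suppose that $x_0<1/2$ until the adversary stops. Then $f(x)\ge\alpha/2$. Issue the further constraint $x_0\ge1$. The advice is feasible, but

$$F^r\ge\beta^r+(\alpha/2)^r=(1+2^r\varepsilon)\beta^r>(1+\varepsilon)^r\beta^r .$$

The last step uses $(1+\varepsilon)^r\le1+(2^r-1)\varepsilon$, which holds on $[0,1]$ by convexity. This contradicts consistency.

Hence $x_0\ge1/2$ in some round of the simulation, and we end the input at the first such round. The simulated rows form a prefix of a legal play, so $\mathsf{OPT}\le1$. The algorithm has paid at least $\beta/2=\alpha/(8\varepsilon^{1/r})$. Theorem 2.2 now gives the lower bounds. ∎

## 5 Conclusion

We determined, up to constant factors, the competitive ratio and the consistency-robustness trade-off of online fractional covering for every fixed type of nested norm with finite exponents. The two norm objectives of [GLS24] each contain a single summation layer, and this explains their logarithmic guarantees. Placing an $\ell_Q$-norm between two summations costs a further factor of $\log^{1-1/Q}d$.

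Our constants for general types are not tight, and it remains open how the ratio behaves when the depth grows with $d$. We also do not know whether the gradient-based update of [GLS24] attains the optimal exponents. Finally, it would be interesting to find a similar classification for online concave packing, with nested power means in place of nested norms.
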